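# The Price of Outliers in Cryo-EM Class Averaging and Single Particle Reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much accuracy is lost in cryo-EM to outliers that correlate poorly with the particle. Suppose that all $N$ images carry white Gaussian noise of known level $\sigma\ge\sigma_0>0$ and that a fixed fraction in $(0,1/2)$ are outliers. Suppose also that the outlier signals are bounded and have component at most $d$ along every normalized template, where $d$ is less than the norm $B$ of the strongest particle image. Define $k$ by $N=(k\sigma^2)^k$. As $k\to\infty$, the local minimax error is $\exp[-(\operatorname{arccosh}(B/d)+o(1))k]$, and it is attained without a rejection threshold. This holds for aligned images. In fixed dimension, with absolutely continuous pose distributions, it also holds for almost every signal under unknown rotations and in a band-limited model of 3D reconstruction. No fixed power of $\sigma$, such as $\sigma^6$, therefore gives enough images for every accuracy. For aligned images with up to $N^{1-\kappa}$ pixels and known parameter bounds, an average with signed weights attains the rate in polynomial time. With at least $20\log N$ pixels, nonnegative weights computed from the true template require a number of images exponential in $\sigma^2$.**

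## I. INTRODUCTION

Single Particle Reconstruction (SPR) recovers a molecule from noisy projection images of unknown orientation and contrast. Noise is suppressed by combining many images, most simply by aligning them and forming class averages. Real image stacks also contain broken particles, contaminants, empty ice and misclassified views.

Huang and Tagare [1], [2] observed that such outliers are not arbitrary: they have a bounded component along the class average and correlate poorly with it. They proposed a weighted average, or w-estimator, that allows for unknown contrast and needs no rejection threshold, and they analyzed its influence function. An influence function describes an infinitesimal amount of contamination in an infinite sample, so the question behind their work remains. Given $N$ images, a fixed fraction of which are outliers of this kind, how accurately can the signal be recovered, and by what method?

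Existing theory treats neighboring problems. With uniform poses and no outliers, on the order of $\sigma^6$ images locally determine a generic signal in multireference alignment and band-limited cryo-EM [3]–[5]. When outliers are unrestricted signals in the same noise as the inliers, a mean can be estimated only at the rate $(\log N)^{-1/2}$ [6]; an efficient multivariate method is given in [7]. The closest result is due to Aragam and Tai [8]. They consider Gaussian smoothings of two densities on separated intervals of the line, at fixed noise. They show that unmixing them to accuracy $\delta$ takes $(1/\delta)^{\Theta(\log\log(1/\delta))}$ samples, with unmatched constants in the exponent.

We answer the question with the exact constant, jointly in $N$ and $\sigma$, for outliers that carry the same noise as the particles. At fixed $\sigma$ our rate has the form found in [8]. The exponent is a single geometric quantity, given by the same formula for aligned averaging, averaging with unknown rotations, and generic 3D reconstruction. It does not involve the moment order that governs the outlier-free theory. For the outliers of [1] it equals $\operatorname{arccosh}(B/d)$. For aligned images we also give an efficient optimal w-estimator, and show that nonnegative weights fall far short of it.

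Several tools are borrowed. Chebyshev polynomials and moment matching appear in [9], [10], the Gaussian damping in [1], [7], and the common-lines argument in [11]. The step that yields the exact exponent under unknown poses is the construction of a polynomial that vanishes on all templates of a wrong signal, is nonnegative on the true templates, and is of *first* order in the error there.

Section II sets up the model and the estimators, Section III states the theorems, and Section IV concludes. The proofs are in the appendix.

## II. METHOD

### A. Image Model

The signal $\theta$ is a unit vector in a Euclidean space $V$. Poses belong to a compact connected group $G\subset O(V)$, and $\Pi:V\to\mathbb R^p$ is a known linear map. The vectors $\Pi g\theta$, $g\in G$, are the *templates* of $\theta$. We observe $N$ independent copies of

$$x=z+\sigma\xi,\qquad z\sim\pi=(1-\epsilon)\mu+\epsilon Q, \tag{1}$$

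where $\xi\sim N(0,I)$ is independent of $z$, $0<\epsilon<1/2$, and $Q$ is the law of the outlier signals.

The inlier law $\mu$ is that of $s\Pi g\theta$. The contrast and pose $(s,g)$ have an unknown joint law $\nu$ on $(0,b]\times G$. We assume only that the law of $g$ is absolutely continuous with respect to Haar measure. Put

$$M_\theta=\{s\Pi g\theta:0\le s\le b,\ g\in G\},\qquad B=\max_{y\in\operatorname{supp}\mu}\|y\|.$$

We consider three models.

1. *Aligned images*, as in [1]: $G$ is trivial, $\Pi=I$ and $p\ge2$.
2. *Unknown rotations*: $\Pi=I$, and $G$ is any group as above that is not transitive on the unit sphere, with $p\geq2$.
3. *3D reconstruction*, as in [4], [5]: $\theta:\mathbb S^2\to\mathbb C^J$ records the Fourier transform of a volume on $J\ge3$ shells. Its entries are polynomials of degree at most $L\ge2$, with $\theta(-e)=\overline{\theta(e)}$, and $V$ has the $L^2$ norm. The group $SO(3)$ rotates the argument. The map $\Pi$ is restriction to the equator, in orthonormal coordinates.

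Let $H=G$ in the first two models and $H=O(3)$ in the third. The set of templates is unchanged when $H$ acts on $\theta$. We measure error by $\operatorname{dist}(\theta,\theta')=\min_{h\in H}\|\theta-h\theta'\|$.

Let $\mathfrak g$ be the Lie algebra of $G$ and let $W=\mathbb R\theta+\mathfrak g\theta$, a proper subspace of $V$. Let $A_D(\theta)$ be the linear map that sends a homogeneous polynomial $q$ of degree $D$ on $\mathbb R^p$ to the function $g\mapsto q(\Pi g\theta)$. We call $\theta$ *regular* if the following hold.

- **(R1)** No template vanishes, and every $A_D$ has its maximal rank at $\theta$.
- **(R2)** If $\Pi g\theta$ is a positive multiple of a template of $\theta'$ for a set of $g$ of positive Haar measure, then $\operatorname{dist}(\theta,\theta')=0$.
- **(R3)** If $v\in V$ and $\Pi gv\in\Pi gW$ for almost every $g$, then $v\in W$.

**Proposition 1** *Every $\theta$ is regular in model 1. Almost every $\theta$ is regular in models 2 and 3.*

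### B. Outlier Model

An outlier is a signal with a low score. A *score* is a known function $S(z,\theta)\ge0$, continuous in $z$, such that near the signal $\theta$ under study

$$|S(z,\theta')-S(z,\theta)|\le C(1+\|z\|)\operatorname{dist}(\theta,\theta'). \tag{2}$$

We assume that $Q$ is supported in $K_\theta(d)=\{z:S(z,\theta)\le d\}$, and that $S(z,\theta)<d$ for some $z$. Otherwise $Q$ is arbitrary. The score is *coercive* if it tends to infinity with $\|z\|$, uniformly in $\theta$.

The description of outliers in [1] corresponds to the *correlation score*

$$S(z,\theta)=\max\Big\{\sup_u|z^\intercal u|,\ \lambda\|z\|\Big\},\qquad 0\le\lambda\le1, \tag{3}$$

where $u$ ranges over the normalized nonzero templates. It satisfies (2) at every regular $\theta$. For $\lambda>0$ it is coercive and allows outlier norms up to $d/\lambda$. For $\lambda=0$ the norms are unrestricted. For an outlier of norm $B$, the ratio $d/B$ bounds its correlation coefficient with every template.

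### C. Proposed Estimator

Define $k$ as the solution of

$$N=(k\sigma^2)^k,\qquad k\sigma^2>1. \tag{4}$$

Throughout, $(N,\sigma)$ varies along any sequence with $\sigma\ge\sigma_0>0$ and $k\to\infty$. For fixed $\sigma$, we have $k\sim\log N/\log\log N$. Set

$$\Lambda=\log(k\sigma^2),\qquad \ell=\lfloor k(1-\Lambda^{-1/2})\rfloor,\qquad \tau=e^{-k\sqrt\Lambda/4}.$$

Then $\ell/k\to1$, $C^k\tau\to0$ for every constant $C$, and

$$(k\sigma^2)^\ell/N\le\tau^4. \tag{5}$$

Let $\omega(z)=e^{-\|z\|^2/4\sigma^2}$. With $He_j$ the probabilists' Hermite polynomials, put

$$h_j(t)=\sqrt2\,(\sqrt2\sigma)^jHe_j(\sqrt2t/\sigma)\,e^{-t^2/2\sigma^2}.$$

For a multi-index $\alpha$, let $\hat m_\alpha$ be the sample mean of $\prod_l h_{\alpha_l}(x_l)$, where $x_l$ are the pixels. It estimates $m_\alpha(\pi)=\int z^\alpha\omega\,d\pi$.

A triple $(\theta',d',\pi')$, with $\pi'$ a probability measure, *fits* the data if

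$$\pi'(M_{\theta'})\ge\tfrac12,\qquad \pi'\big(M_{\theta'}\cup K_{\theta'}(d')\big)=1,\qquad \max_{|\alpha|\le\ell}|m_\alpha(\pi')-\hat m_\alpha|\le\tau .$$

Choose a fitting triple whose $d'\geq0$ is within $1/k$ of the infimum, and return $\hat\theta=\theta'$. If nothing fits, return any signal. Rounding the $\hat m_\alpha$ to a grid of mesh $\tau/2$ makes any such choice measurable and does not affect the analysis.

This estimator uses $\sigma$, $b$ and the score. It does not use $d$, $\epsilon$ or $\nu$.

### D. A w-Estimator for Aligned Images

For model 1 there is an explicit alternative. Let $T_n$ be the Chebyshev polynomial of degree $n=\ell-1$. Define the real polynomial

$$w(t)=\mathbb E\,T_n\big((t+\mathrm i\sigma\zeta)/d\big),\qquad \zeta\sim N(0,1).$$

It undoes the noise, in the sense that $\mathbb E\,w(t+\sigma\zeta)=T_n(t/d)$. Split the images into four equal batches and proceed as follows.

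1. From the first batch, compute the projection $P$ onto the leading $\min(p,\lceil1/\tau\rceil)$ eigenvectors of $\sum x_ix_i^\intercal$.
2. From the second, find a coarse unit vector $v$ in the range of $P$ by the constant-size search of Appendix E.
3. With each remaining batch in turn, replace $v$ by the normalization of the batch mean of

$$Y(x)=w(x^\intercal v)\,Px-\sigma^2w'(x^\intercal v)\,v. \tag{6}$$

The second term in (6) cancels the imprint of the template $v$ on the weighted noise. For $n=1$ the weight is proportional to the cross-correlation. For larger $n$ it oscillates in sign.

## III. RESULTS

### A. The Minimax Error

For $K\subset\mathbb R^p$ define

$$\Gamma(K)=\sup\Big\{\tfrac1m\log|F(y)|\ :\ m\ge1,\ \deg F\le m,\ \sup_K|F|\le1,\ y\in\operatorname{supp}\mu\Big\},$$

where $F$ ranges over real polynomials. For compact $K$ this is the largest value of Siciak's extremal function [12] on the clean particle images. Put

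$$\gamma_+=\sup_{d'>d}\Gamma(K_\theta(d')),\qquad \gamma_-=\inf\{\Gamma(K_0):K_0\subset\{S(\cdot,\theta)<d\}\text{ compact}\}.$$

Let $\mathcal P$ be the set of models (1) with the given $\nu$ and $\epsilon$, a signal $\vartheta$ satisfying $\|\vartheta-\theta\|\le1/k$, and any $Q$ supported in $K_\vartheta(d)$.

**Theorem 1** *In any of the three models, fix the dimension, a regular $\theta$, and $\nu,\epsilon,d$. Assume that the score is coercive or that $\sigma$ stays bounded.*

*(a) If $0<\gamma<\gamma_+$, the estimator of Section II-C satisfies*

$$\sup_{\mathcal P}\ \mathbb P\big(\operatorname{dist}(\vartheta,\hat\theta)>e^{-\gamma k}\big)\to0 .$$

*(b) If $\gamma>\gamma_-$, the same supremum is at least $\frac12-o(1)$ for every estimator, even one that knows $\nu$, $\epsilon$ and $d$.*

*(c) For the correlation score with $d<B$,*

$$\gamma_+=\gamma_-=\operatorname{arccosh}(B/d).$$

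*For any coercive score, $\gamma_+=\gamma_-$ for all but countably many $d$, and $\gamma_+>0$ whenever some $y\in\operatorname{supp}\mu$ has $S(y,\theta)>d$.*

Thus, for bounded outliers of low correlation, reaching accuracy $\delta\to0$ takes

$$N=(k\sigma^2)^k\ \text{ images},\qquad k=(1+o(1))\,\frac{\log(1/\delta)}{\operatorname{arccosh}(B/d)}, \tag{7}$$

uniformly in $\sigma\ge\sigma_0$.

The exponent of $\sigma$ in (7) grows without bound as $\delta\to0$. So the $\sigma^6$ law fails under any positive fraction of such outliers, even with uniform poses and constant contrast. On the other hand, low correlation improves the error at fixed $\sigma$ from the power of $\log N$ in [6] to $N^{-(\operatorname{arccosh}(B/d)+o(1))/\log\log N}$. Unknown poses, unknown contrasts and the value of $\epsilon$ affect only the $o(1)$ term.

### B. Aligned Images in High Dimension

For the next two theorems, take model 1. Fix $\epsilon$ and a contrast law on $[a,B]$, where $a>0$ and $B$ belongs to its support. Suppose that the outliers satisfy $|z^\intercal\theta|\le d$ and $\|z\|\le R$, where $0<d<B\le R$ are fixed. The number of pixels may now grow.

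**Theorem 2** *Let $2\le p\le N^{1-\kappa}$ for a fixed $\kappa>0$. Given $\sigma,d,a,B,R,\epsilon$, the estimator of Section II-D uses one eigendecomposition and a number of arithmetic operations polynomial in $N$. For every $\gamma<\operatorname{arccosh}(B/d)$, its error is at most $e^{-\gamma k}$ with probability tending to one, uniformly in $p$, $\theta$ and $Q$. No estimator has this property for any $\gamma>\operatorname{arccosh}(B/d)$.*

### C. Nonnegative Weights

Let $t_i=x_i^\intercal\theta$ and $r_i=\|x_i-t_i\theta\|$. Consider weights $w_i\ge0$ that sum to one and are arbitrary measurable functions of all the pairs $(t_j,r_j)$. These include correlation thresholds, fixed or chosen from those pairs, and the weight of [1], each evaluated at the true template.

**Theorem 3** *Let $p\ge20\log N$, $\sigma\ge\sigma_0$, and let $N$ be large. Let $Q$ be a point mass at an image of norm $B$ with $z^\intercal\theta=d$. There is $c>0$, independent of $N,p,\sigma$ and the weights, such that with probability at least $c$ the distance from $\sum w_ix_i$ to the line $\mathbb R\theta$ is at least*

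$$c\exp\big(-B\sqrt{2\log N}/\sigma\big).$$

To reach a small accuracy $\delta$ reliably, such an average needs $\log N\ge\sigma^2\log^2(c/\delta)/2B^2$. This is exponential in $\sigma^2$, whereas (7) is polynomial in $\sigma$ at each accuracy.

## IV. CONCLUSIONS

The description of outliers in [1] determines the cost of robust estimation, to leading order in the exponent, for class averaging and for generic band-limited 3D reconstruction. The optimal rate needs no rejection threshold. For aligned images it is attained by cancelling the outliers with signed weights, while down-weighting them with the true template is exponentially more expensive in $\sigma^2$.

The results are asymptotic, and the $o(1)$ terms depend on the signal and on $\nu$. The model has white noise of known level, and no translations or image-dependent transfer functions. We claim computational efficiency only for aligned images. Theorem 3 concerns weights computed from the true template, not every iterative scheme.

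## APPENDIX

The positive constants $c,C$ do not depend on $N$, $\sigma$ or $Q$. In Appendices E and F they also do not depend on $p$ or $\theta$.

### A. Proof of Proposition 1

The matrix of $A_D(\theta)$ is homogeneous and polynomial in $\theta$. Its rank is therefore maximal for almost every unit $\theta$, simultaneously for all $D$. In model 1 the rank is always one. When $\Pi=I$, the remaining conditions are immediate. We turn to model 3.

*Two generic properties.* Almost every $\theta$ satisfies the following.

- (i) At each $e\in\mathbb S^2$, the vector $\theta(e)$ and its two tangential derivatives are linearly independent over $\mathbb R$.
- (ii) If $e\ne e'$, then $\theta(e)$ is not a positive multiple of $\theta(e')$.

Indeed, the real and imaginary parts of $\theta$ are arbitrary even and odd polynomials of degree at most $L\geq 2$. Hence the value and derivatives at one point can be prescribed freely, and so can the values at two points $e'\ne\pm e$.

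Failure of (i) at a given $e$ has codimension $2J-2>2$. Failure of (ii) at a given pair $e'\ne\pm e$ has codimension $2J-1>4$. Failure at $e'=-e$ forces $\operatorname{Im}\theta(e)=0$, which has codimension $J>2$. These conditions are semialgebraic, so their unions over points and pairs form a null cone. Property (i) also shows that no template vanishes.

Let $C_g$ be the image of the equator under $g^{-1}$. Three great circles with independent normals meet pairwise in directions $e_{12},e_{23},e_{31}$ that form a basis of $\mathbb R^3$.

*Proof of (R2).* For $g$ in a set $E$ of positive measure, we have $\theta(e)=s_g\theta'(R_ge)$ on $C_g$, with $s_g>0$ and $R_g$ a rotation. For $g,g'\in E$, the circles $R_gC_g$ and $R_{g'}C_{g'}$ meet, say at $R_ge=R_{g'}e'$. Then $\theta(e)/s_g=\theta(e')/s_{g'}$, and (ii) gives $e=e'$ and $s_g=s_{g'}$. So $s_g$ is a constant $s$. Moreover, $R_g$ and $R_{g'}$ agree on the common line whenever $C_g\ne C_{g'}$.

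Choose three circles from $E$ with independent normals. Define a linear map $R$ by the agreed values on $e_{12},e_{23},e_{31}$. Each pair of these vectors lies in one of the three planes, so $R$ preserves their Gram matrix and is orthogonal.

Any other circle from $E$ meets the three chosen ones in at least two distinct lines, so $R_g=R$ on it. Thus $\theta=s\,\theta'\circ R$ on a set of positive area, and hence everywhere. Comparing norms gives $s=1$.

*Proof of (R3).* For almost every $g$ there are $a_g\in\mathbb R$ and $w_g\in\mathbb R^3$ such that

$$v(e)=a_g\theta(e)+\mathrm d\theta_e(w_g\times e)\quad\text{on }C_g .$$

At a common point $e$ of two circles, (i) gives $a_g=a_{g'}$ and $w_g-w_{g'}\in\mathbb Re$. For three circles with independent normals, the three differences sum to zero and lie along independent directions. They therefore vanish. Fixing two circles and varying the third shows that $(a_g,w_g)$ is constant almost everywhere. Hence $v\in W$. ∎

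### B. Proof of Theorem 1(a)

**Lemma** *If $\theta$ is regular and $v\notin W$, there is a homogeneous polynomial $q$ that vanishes on all templates and for which $f(g)=\nabla q(\Pi g\theta)^\intercal\Pi gv$ is not identically zero.*

*Proof.* Let $\mathcal I$ be the ideal of polynomials vanishing on the cone $\{s\Pi g\theta:s\in\mathbb R,\ g\in G\}$. It is homogeneous. It is prime because the analytic functions on the connected manifold $\mathbb R\times G$ form an integral domain.

A compact linear group is a real algebraic set, so the cone is semialgebraic. Its dimension $r$ is the generic rank of its parametrization, which equals $\dim\Pi gW$ for almost every $g$.

We use two standard facts [13, §§2.8, 3.3]. A semialgebraic set and its Zariski closure have the same dimension. Off a proper algebraic subset of an irreducible algebraic set of dimension $r$ in $\mathbb R^p$, the gradients of its ideal span a space of dimension $p-r$.

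The exceptional subset pulls back into the zero set of a nonzero analytic function, which is null. So for almost every $g$, the gradients at $\Pi g\theta$ of homogeneous elements of $\mathcal I$ span a space of dimension $p-r$. They are orthogonal to $\Pi gW$, so they span its orthogonal complement. If every $f$ vanished identically, (R3) would give $v\in W$. ∎

*Step 1: the true model fits.* Complete the square and use $\mathbb E\,He_j(t+\zeta)=t^j$. This gives

$$\mathbb E\,h_j(t+\sigma\zeta)=t^je^{-t^2/4\sigma^2},$$

so $\hat m_\alpha$ is unbiased. Cramér's inequality states that $|He_j(t)|e^{-t^2/4}\le1.09\sqrt{j!}$ [14, 22.14.17]. With (5), it gives $\operatorname{Var}\hat m_\alpha\le C2^k\tau^4$ for $|\alpha|\le\ell$.

By Chebyshev's inequality, the true model fits except with probability $C(k+1)^p2^k\tau^2\to0$. On that event the chosen triple satisfies

$$d'\le d+1/k,\qquad \max_{|\alpha|\le\ell}|m_\alpha(\pi)-m_\alpha(\pi')|\le2\tau. \tag{8}$$

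The rest of the proof is deterministic. Suppose that (8) holds along a sequence of models in $\mathcal P$, while

$$\delta:=\operatorname{dist}(\vartheta,\theta')>e^{-\gamma_0k}$$

for some $0<\gamma_0<\gamma_+$. We derive a contradiction, passing to subsequences freely.

*Step 2: $\delta\to0$.* We may assume that $\theta'\to\theta_\infty$ and that $\sigma$ converges in $[\sigma_0,\infty]$. Either the supports of $\pi,\pi'$ are uniformly bounded, or $\sigma$ is bounded. In both cases $\omega\pi$ and $\omega\pi'$ have uniformly bounded integrals of $e^{\|z\|}$.

Their weak limits have equal moments by (8). They also have an exponential moment, so they coincide. Since $\omega$ converges locally uniformly to a positive function, $\int\phi\,d(\pi-\pi')\to0$ for every continuous $\phi$ of compact support.

Take $0\le\phi\le1$ with support disjoint from $M_{\theta_\infty}$. Eventually $\phi$ vanishes on $M_{\theta'}$, so $\int\phi\,d\pi'\le1/2$. Since $\vartheta\to\theta$, it follows that $(1-\epsilon)\int\phi\,d\mu\le1/2$, where $\mu$ is the inlier law of $\theta$.

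Because $\epsilon<1/2$, we conclude that $\mu(M_{\theta_\infty})>0$. Absolute continuity of the pose law and (R2) now give $\operatorname{dist}(\theta,\theta_\infty)=0$.

*Step 3: a nonnegative polynomial of first order in $\delta$.* Represent $\theta'$ by the point of its $H$-orbit nearest to $\vartheta$. This affects neither $M_{\theta'}$ nor the bound (2). Then $\theta'-\vartheta$ is orthogonal to $\mathfrak g\vartheta$, and its inner product with $\vartheta$ is $-\delta^2/2$. We may therefore assume that $(\theta'-\vartheta)/\delta$ converges to a unit vector $v\perp W$.

Take $q$ and $f$ from the Lemma, and let $D=\deg q$. By (R1), $A_D$ has constant rank near $\theta$. Its pseudoinverse and the orthogonal projection onto its kernel are therefore continuous there.

Let $q_N$ be the projection of $q$ onto $\ker A_D(\theta')$, so that $q_N\to q$. Then

$$q_N(\Pi g\vartheta)=q_N(\Pi g\vartheta)-q_N(\Pi g\theta')=-\delta f_N(g),$$

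where $f_N\to f$ uniformly on $G$.

The function $-f_N$ is bounded and lies in the range of $A_D(\vartheta)$. Applying the pseudoinverse gives a homogeneous polynomial $r_N$ of degree $D$, with bounded coefficients, such that $r_N(\Pi g\vartheta)=-f_N(g)$. The product $\psi=q_Nr_N$ has bounded coefficients and satisfies

$$\psi=0\ \text{ on }M_{\theta'},\qquad \psi(s\Pi g\vartheta)=\delta\,s^{2D}f_N(g)^2. \tag{9}$$

*Step 4: amplification.* Fix $\gamma\in(\gamma_0,\gamma_+)$. By the definition of $\gamma_+$, there are $d_1>d$ and a polynomial $F$ of degree at most $m$ such that $|F|\le1$ on $K_\theta(d_1)$ and $|F|>e^{\gamma m}$ at a point of $\operatorname{supp}\mu$. By continuity, there is a fixed set $E$ with $\nu(E)>0$ on which eventually $|F(s\Pi g\vartheta)|\ge e^{\gamma m}$.

Let $h=\min(\ell,1/\delta)$, which tends to infinity. Let $j$ be the largest even integer with $jm+2D\le h$, and put $\Phi=F^j\psi$. The absolute values of the coefficients of $\Phi$ sum to at most $C^k$. By (8),

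$$\int\Phi\,\omega\,d(\pi-\pi')\to0. \tag{10}$$

We claim that $|\Phi|\omega\le C$ on the true and the fitted outlier sets. Both $\vartheta$ and $\theta'$ are within distance $2/h$ of $\theta$. By (2), every point of either set with $\|z\|\le ch$ eventually lies in $K_\theta(d_1)$, if $c$ is small enough. At such a point,

$$|\Phi|\omega\le C(1+\|z\|)^{2D}\omega\le C,$$

because either $z$ or $\sigma$ is bounded.

Points with $\|z\|>ch$ occur for large $N$ only in the case of bounded $\sigma$. For them,

$$|\Phi|\omega\le\exp\Big[c^{-1}\|z\|\log\big(C(1+\|z\|)\big)-\|z\|^2/4\sigma^2\Big]\le C .$$

This proves the claim.

By (9), the fitted inliers contribute nothing to (10), and $\Phi\ge0$ on the true inliers, where $\omega\ge c$. Therefore

$$\delta\,e^{\gamma mj}\int_Es^{2D}f_N(g)^2\,d\nu\le C .$$

The analytic function $f$ is nonzero almost everywhere, so the integral has a positive limit. Hence $\delta\le Ce^{-\gamma h}$.

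If $h=1/\delta$, this is impossible for small $\delta$. If $h=\ell$, it contradicts $\delta>e^{-\gamma_0k}$. ∎

### C. Proof of Theorem 1(b)

Fix $\gamma_1\in(\gamma_-,\gamma)$ and a compact $K_0\subset\{S(\cdot,\theta)<d\}$ with $\Gamma(K_0)<\gamma_1$. Choose $\eta>0$ so small that two conditions hold. First, $(1+\eta)\gamma_1<\gamma$. Second, the closed $\eta$-neighborhood $K_1$ of $K_0$ lies in $K_\vartheta(d)$ for all $\vartheta$ near $\theta$.

Let $n=\lceil(1+\eta)k\rceil$, take a unit vector $v\perp W$, and put

$$t=c\,n^{-2}e^{-\gamma_1n},\qquad\theta_t=\theta\cos t+v\sin t .$$

The vector $v$ is normal to the compact manifold $H\theta$ at $\theta$. So eventually $\operatorname{dist}(\theta,\theta_t)\ge t/2>2e^{-\gamma k}$, while $\|\theta_t-\theta\|\le1/k$. Let $\mu_t$ be the inlier law of $\theta_t$.

*Matching the moments.* Suppose that $\deg F\le n$ and $|F|\le1$ on $K_1$. Applying the definition of $\Gamma(K_0)$ to translates of $F$ gives $|F|\le e^{\gamma_1n}$ within distance $\eta$ of $\operatorname{supp}\mu$.

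Markov's inequality [15] states that a polynomial of degree $n$ bounded by one on $[-1,1]$ has derivative at most $n^2$ there. Apply it on the line through $s\Pi g\theta$ and $s\Pi g\theta_t$, which are at most $Ct$ apart. For small $c$ this gives

$$\Big|\int F\,d(\mu_t-\mu)\Big|\le Ctn^2e^{\gamma_1n}\le2\epsilon .$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\beta$ on $K_1$, of total variation at most $2\epsilon$, with the same moments as $\mu_t-\mu$ up to degree $n$. Its total mass is zero, so $\beta_+$ and $\beta_-$ have equal mass, at most $\epsilon$.

Complete $(1-\epsilon)\beta_+$ and $(1-\epsilon)\beta_-$ to mass $\epsilon$ by adding the same point mass in $K_1$. Call the results $\epsilon Q$ and $\epsilon Q'$. Then

$$\pi=(1-\epsilon)\mu+\epsilon Q,\qquad\pi'=(1-\epsilon)\mu_t+\epsilon Q'$$

both belong to $\mathcal P$ and have equal moments up to degree $n$.

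*Indistinguishability.* Translate both measures so that their common mean is zero. They lie in a ball of fixed radius $R_0$. Let $f,f'$ be the image densities and $\varphi$ the noise density. Jensen's inequality gives $f\ge e^{-R_0^2/2\sigma^2}\varphi$. Consequently

$$\chi^2(f'\|f)\le C\iint e^{z^\intercal z'/\sigma^2}\,d(\pi-\pi')(z)\,d(\pi-\pi')(z')\le C\sum_{j>n}\frac{(R_0^2/\sigma^2)^j}{j!}\le\Big(\frac C{n\sigma^2}\Big)^n .$$

By (4), $N\chi^2\le C^k(k\sigma^2)^{-\eta k}\to0$. The total variation distance between the two laws of the full sample therefore tends to zero. No estimate is within $e^{-\gamma k}$ of both signals, which proves the claim. ∎

### D. Proof of Theorem 1(c)

The function $\Gamma$ decreases as its argument grows, so $\gamma_+\le\gamma_-$.

Consider the correlation score. For $d_0<d$, the ball of radius $d_0$ lies in $\{S<d\}$. A polynomial of degree $m$ bounded by one on $[-1,1]$ is at most $T_m(|t|)\le e^{m\operatorname{arccosh}|t|}$ in absolute value for $|t|\ge1$ [15]. Applying this on lines through the origin gives $\gamma_-\le\operatorname{arccosh}(B/d)$.

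Conversely, take $y\in\operatorname{supp}\mu$ of norm $B$. Then $u=y/B$ is a normalized template. For $d<d_1<B$, the polynomial $T_m(z^\intercal u/d_1)$ is bounded by one on $K_\theta(d_1)$. At $y$ it is at least $\frac12e^{m\operatorname{arccosh}(B/d_1)}$. Letting $m\to\infty$ and then $d_1\downarrow d$ gives $\gamma_+\ge\operatorname{arccosh}(B/d)$.

For a coercive score the sublevel sets are compact. So $\gamma_\pm$ are the one-sided limits of the monotone function $d\mapsto\Gamma(K_\theta(d))$, and they agree outside a countable set.

Finally, suppose $S(y,\theta)>d_1>d$. Then $y$ lies outside the compact set $K_\theta(d_1)$. A suitable multiple of $C-\|z-y\|^2$ is bounded by one on that set and exceeds one at $y$. Hence $\gamma_+>0$. ∎

### E. Proof of Theorem 2

For the lower bound, use Appendix C in a two-dimensional subspace, with $\lambda=d/R$. The other coordinates are pure noise under both models. We now prove the upper bound.

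*The subspace.* Let $\Sigma=\int zz^\intercal d\pi$. Then $\operatorname{tr}\Sigma\le R^2$ and $\Sigma\succeq(1-\epsilon)a^2\theta\theta^\intercal$.

Every unit projection of $x$ has sub-Gaussian norm at most $C\sigma$ and second moment between $\sigma^2$ and $C\sigma^2$. The covariance bound [16, Thm. 4.7.1] therefore shows that the empirical second moment differs from $\Sigma+\sigma^2I$ by at most $C\sigma^2\sqrt{p/N}$ in expected operator norm. This is at most $Ce^{\Lambda-\kappa k\Lambda/2}=o(\tau)$. So the difference is at most $\tau$ with probability tending to one.

Let $P_m$ be the projection onto the leading $m$ empirical eigenvectors, with $P_m=I$ for $m\ge p$. By Weyl's inequality, every unit $u$ orthogonal to its range satisfies $u^\intercal\Sigma u\le R^2/m+2\tau$. Thus

$$\|\theta-P_m\theta\|^2\le C(1/m+\tau),\qquad\text{and in particular}\quad\|\theta-P\theta\|\le C\sqrt\tau. \tag{11}$$

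*The coarse estimate.* Fix $\eta\in(0,1)$ with $(B-\eta)(1-\eta)>d+R\eta$. Set $\eta_1=a\eta/4$ and $\eta_2=(1-2\epsilon)/8$.

By (11), we can fix a constant $m_0$ and a net of constant size on the unit sphere of the range of $P_0=P_{m_0}$ with the following properties. We have $\|\theta-P_0\theta\|\le\eta/4$, and some net point $v$ satisfies $R\|P_0\theta-v\|\le\eta_1\eta_2$.

For each net point define

$$\phi_v(z)=\Big(1-\eta_1^{-1}\min_{a\le s\le B}\|z-sv\|\Big)_+ .$$

Approximate $\phi_v$ within $\eta_2$ by a fixed polynomial on the ball of radius $R$ in the range of $P_0$. In orthonormal coordinates, replacing each power $z_l^j$ by $\sigma^jHe_j(x_l/\sigma)$ gives an unbiased estimate of the integral of this polynomial. Its variance is at most $C\sigma^C/N\to0$. So all the integrals $\int\phi_v(P_0z)\,d\pi$ are estimated within $2\eta_2$, with probability tending to one. Choose the net point with the largest estimate.

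Some net point has integral at least $1-\epsilon-\eta_2$. The chosen one therefore has integral at least $1-\epsilon-5\eta_2>\epsilon$. Its function $\phi_v$ must then be positive at an inlier, which means that $\|sP_0\theta-s'v\|<\eta_1$ for some $s,s'\in[a,B]$. Normalizing gives $\|v-\theta\|\le2\eta_1/a+\eta/2=\eta$.

*The weighted average.* Condition on the earlier batches. Gaussian integration by parts in (6) gives

$$\mathbb EY=\int T_n(z^\intercal v/d)\,Pz\,d\pi(z). \tag{12}$$

The absolute values of the coefficients of $T_n(t/d)$ sum to at most $C^k$, and $w$ is obtained by replacing each $t^j$ with $\sigma^jHe_j(t/\sigma)$. For $|t|\le R$ and $j\le k$, Jensen's inequality gives

$$\mathbb E\,|\sigma^jHe_j(t/\sigma+\zeta)|^4\le\mathbb E\,|t+\sigma\zeta+\mathrm i\sigma\zeta'|^{4j}\le(Ck\sigma^2)^{2j},$$

where $\zeta'$ is an independent copy of $\zeta$. Also $\mathbb E\|Px\|^4\le C\sigma^4/\tau^2$ and $He_j'=jHe_{j-1}$. Cauchy–Schwarz now yields

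$$\mathbb E\|Y\|^2\le C^k\tau^{-1}(k\sigma^2)^\ell .$$

By (5), the batch mean has mean square error at most $C^k\tau^3\to0$.

Suppose that $\|v-\theta\|\le\eta$. The inliers contribute to (12) an exact multiple of $P\theta$. Since $T_n\ge-1$ on $[0,\infty)$, the coefficient is at least

$$c_\eta\,T_n\big((B-\eta)(1-\eta)/d\big)-B .$$

The outliers contribute a vector of norm at most $R\,T_n(1+R\eta/d)$. By (11), with probability tending to one the updated vector satisfies

$$\|v_{\rm new}-\theta\|\le C\sqrt\tau+C_\eta\,\frac{T_n(1+R\eta/d)}{T_n\big((B-\eta)(1-\eta)/d\big)}. \tag{13}$$

By the choice of $\eta$, the error after the first update tends to zero. Hence (13) applies to the second update with every sufficiently small fixed $\eta$. As $\eta\to0$, the exponential rate of decay of the ratio tends to $\operatorname{arccosh}(B/d)$. Since $n/k\to1$ and $\sqrt\tau$ decays faster than any exponential in $k$, the error bound follows.

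The operation count is polynomial in $N$ because $p\le N$, $k=O(\log N)$, and the search has constant size. ∎

### F. Proof of Theorem 3

Write the outlier as $d\theta+c_0e$, where $e\perp\theta$ is a unit vector and $c_0=\sqrt{B^2-d^2}$. Let $m=p-1$. By Gaussian and chi-square tail bounds, with probability tending to one all images satisfy

$$|t_i-d|\le B+\sigma\sqrt{2\log N},\qquad\tfrac12\sigma\sqrt m\le r_i\le2\sigma\sqrt m .$$

Condition on such values of all the pairs $(t_i,r_i)$. The weights are then fixed, and the variables $Z_i=x_i^\intercal e$ are independent.

Let $U$ be one coordinate of a uniform point on $\mathbb S^{m-1}$. By Bayes' formula, the density of $Z_i/r_i$ relative to the law of $U$ is proportional to $a_i+e^{\alpha_iU}$. Here $\alpha_i=c_0r_i/\sigma^2$ and

$$a_i=\frac{1-\epsilon}{\epsilon}\,e^{c_0^2/2\sigma^2}\int e^{[(s-d)(t_i-d)-(s-d)^2/2]/\sigma^2}\,d\nu(s)\le Ce^{B\sqrt{2\log N}/\sigma}.$$

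We use $\mathbb EU^2=1/m$, $\mathbb EU^8\le C/m^4$, and $\mathbb Ee^{2\alpha_iU}\le e^{2\alpha_i^2/m}\le C$. The inequality $U\sinh(\alpha_iU)\ge\alpha_iU^2$ gives

$$\mathbb EZ_i\ge\frac{r_i\alpha_i/m}{a_i+C}\ge c\,e^{-B\sqrt{2\log N}/\sigma}=:\delta_0 .$$

The variables $U^2$ and $\cosh(\alpha_iU)$ are positively correlated, so $\mathbb EZ_i^2\ge r_i^2/m\ge\sigma^2/4$. Cauchy–Schwarz gives $\mathbb EZ_i^4\le C\sigma^4$.

Let $Z=\sum w_iZ_i$. The weights and the means are nonnegative. Therefore $\mathbb EZ\ge\delta_0$ and $\mathbb EZ^2\ge\frac14\sigma^2\sum w_i^2$. By independence,

$$\mathbb EZ^4\le8(\mathbb EZ)^4+C\sigma^4\Big(\sum w_i^2\Big)^2\le C(\mathbb EZ^2)^2 .$$

The Paley–Zygmund inequality now gives $\mathbb P(Z^2\ge\delta_0^2/2)\ge c$. The distance from $\sum w_ix_i$ to $\mathbb R\theta$ is at least $|Z|$. ∎
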